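# Adaptive Undersmoothing Via Block Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Block thresholding brings the squared bias of a wavelet estimator down to the order of its variance. We ask how much further the bias can be lowered, and at what cost. Our criterion is the integrated squared bias plus $1/m$ times the integrated variance, which is the risk of an average of $m$ independent copies of the estimator. The setting is equispaced Gaussian regression with known noise level, over periodic Hölder classes and the classes $\mathcal F$ of Hall, Kerkyacharian and Picard. The latter allow $O(2^{j\gamma})$ irregular intervals at resolution $j$.

For $0<\gamma\ne1/2$, and under mild restrictions on the other parameters, we find the minimax order for every $m\ge1$. The order is exact, except for a possible factor $\log n$ when $\gamma>1/2$ and $m$ is large. There is a phase transition at $\gamma=1/2$: for moderate $m$, averaging multiplies the effective sample size of the irregular part by only $m^{(2\gamma-1)_+}$. We also find the exact order of the least maximum bias among estimators with small variance at the zero function. One block thresholding procedure, *UnderShrink*, attains our upper bounds down to this floor without knowing the class.

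**Keywords:** Adaptation; Bias–Variance Trade-off; Block Thresholding; Nonparametric Regression; Undersmoothing.

**AMS Subject Classification:** Primary 62G08, Secondary 62C20.

## 1 Introduction

Suppose that we observe
$$y_i=f(x_i)+\epsilon z_i,\qquad x_i=i/n,\quad i=1,\dots,n=2^J. \tag{1}$$
The $z_i$ are independent standard normal variables, $\epsilon>0$ is known, and $f$ has period one. The risk in $L_2[0,1]$ of an estimator $\hat f$ is the sum of
$$B(f)=\|E\hat f-f\|^2\qquad\text{and}\qquad V(f)=E\|\hat f-E\hat f\|^2 .$$

Cai [4] introduced BlockShrink to correct an imbalance between these terms. For the VisuShrink estimator [10] the bias dominates, and a logarithm is lost. BlockShrink keeps or kills blocks of $\log n$ wavelet coefficients. It adaptively attains the minimax rate $n^{-2\alpha/(1+2\alpha)}$ over Hölder classes and over the classes $\mathcal F$ of [12]. A member of $\mathcal F$ has smoothness $\alpha$ except on $O(2^{j\gamma})$ intervals at resolution $j$, where it has smoothness $\alpha_1<\alpha$.

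Can this correction be carried further, so that an adaptive estimator has far less bias than variance? This is what is needed when estimates are to be averaged. If $\hat f$ is computed on $m$ independent replicates of (1), the mean of the results has risk
$$B(f)+V(f)/m. \tag{2}$$
Minimizing the maximum of (2) for each $m\ge1$ traces the low-bias part of the bias–variance frontier.

Much is known when the smoothness is given and homogeneous. Low [15] found the frontier for linear functionals. Derumigny and Schmidt-Hieber [8] found its order for integrated bias and variance over a Sobolev ball, and showed that small variance at zero forces bias in the estimation of sparse vectors. Zhang, Duchi and Wainwright [18] obtained optimal averages by undersmoothing with known smoothness. Szabó and van Zanten [16] showed that natural data-driven tuning can fail in such schemes. We know of no determination of the frontier over $\mathcal F$, or of the integrated frontier under unknown smoothness.

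We answer both questions. For $\mathcal F$ the results require condition (5) below, which in particular excludes $\gamma=0$ and $\gamma=1/2$.

* **Irregularities resist averaging.** Apart from the error of interpolating between design points, the smooth part of $f$ behaves as if the sample size were $nm$. For $m$ up to a power of $n$, the irregular part behaves as if it were $nm^{(2\gamma-1)_+}$. No estimator does better, even with knowledge of the class. Theorem 1 covers all $m$, with a gap of at most $\log n$ when $\gamma>1/2$ and $m$ is large.
* **Adaptation puts a floor under the bias.** Over a Hölder class with $\alpha\ge1/4$, small variance at $f=0$ forces a maximum squared bias of order at least $(\sqrt{\log n}/n)^{4\alpha/(1+4\alpha)}$. No amount of variance elsewhere helps. Theorem 2 gives this floor and its counterpart for $\mathcal F$.
* **Down to the floor, adaptation is free.** UnderShrink attains the upper bounds of Theorem 1 as far as the floor, and the floor itself, over all these classes at once (Theorem 3).

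The exponent $4\alpha/(1+4\alpha)$ is that of signal detection [13]. It occurs with the same logarithm in adaptive estimation of a quadratic functional [11], where the penalty also falls on the bias [5]. For Hölder classes our floor limits the number of copies that can be averaged adaptively. The same polynomial limit was found by Szabó and van Zanten [17] under a different constraint, on the number of bits transmitted.

Our lower bounds combine change-of-expectation inequalities, as in [3] and [8], with the overlap method for random structures, as in [1]. The procedure combines a penalty of Birgé–Massart type [2] with dyadic partitioning [9]. Data-driven block lengths were used for the ordinary risk in [6].

Sections 2 to 4 describe the transform, the procedure and the classes. Section 5 states the results, Section 6 works out an example, and Section 7 contains the proofs.

## 2 Wavelets

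Fix integers $D\ge1$ and $j_0\ge1$. Let $W$ be the periodized orthogonal discrete wavelet transform down to level $j_0$, built from the Daubechies filters on $\{0,\dots,2D-1\}$ [7]. Put $\tilde\theta=\epsilon^{-1}Wy$ and $\theta=E\tilde\theta$. The detail coefficients are
$$\tilde\theta_{jk}=\theta_{jk}+z_{jk},\qquad j_0\le j<J,\quad 0\le k<2^j,$$
with independent standard normal $z_{jk}$.

We need one property of the filters. We have $\epsilon\theta_{jk}=\sum_i w_if(i/n)$, where $i/n$ ranges over $[2^{-j}k,2^{-j}(k+2D-1)]$ and $\sum w_i^2=1$. These weights annihilate polynomials of degree less than $D$.

For $0\le t\le j$, call $\lfloor k2^{t-j}\rfloor$ the *ancestor* of $k$ at level $t$. The indices with a given ancestor at level $t$ form a *dyadic block* of length $2^{j-t}$.

For $v\in\mathbb R^n$, extended periodically, define $Qv$ on $[i/n,(i+1)/n)$ as the polynomial of degree less than $D$ that interpolates $v_i,\dots,v_{i+D-1}$ at the corresponding grid points. Then $\|Qv\|^2\le C|v|^2/n$, where $|\cdot|$ is the Euclidean norm.

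## 3 The UnderShrink Procedure

Under (2), a block of length $L$ is worth keeping once its signal energy exceeds $L/m$. Its observed energy fluctuates by at least the order $\sqrt L$. Reliable decisions therefore call for blocks of length $m^2$ or more, and for a threshold only slightly above the noise energy. Isolated irregularities still call for short blocks. We let the data choose.

Fix $m\in[1,\infty]$. For $U\subset\{0,\dots,2^j-1\}$, let $p(U)$ be the least size of a partition of level $j$ into dyadic blocks such that $U$ is a union of some of them. Put
$$\lambda(U)=3p(U)+3\log n,\qquad \mathrm{pen}(U)=\min_{\mu=1,2,4,\dots;\ \mu\le m}\Big\{\frac{|U|}{\mu}+\mu\lambda(U)\Big\}.$$
UnderShrink consists of three steps.

1. Compute $\tilde\theta$.
2. At each level $j$, choose $\hat U_j$ to maximize
$$\sum_{k\in U}(\tilde\theta_{jk}^2-1)-8\,\mathrm{pen}(U), \tag{3}$$
breaking ties in a fixed order. Set $\hat\theta_{jk}=\tilde\theta_{jk}I(k\in\hat U_j)$, and keep the $2^{j_0}$ coarse coefficients.
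3. Return $\hat f=Q(\epsilon W^T\hat\theta)$.

For fixed $\mu$ the criterion is additive over the blocks of a partition, and a block is kept when its mean energy exceeds $1+8/\mu$. One bottom-up pass finds the best partition. Only $\mu\le n$ need be tried, so the total cost is $O(n\log n)$.

For every real $\mu\in[1,m]$, the definition gives
$$\max\Big\{\frac{|U|}{m},\ 2\sqrt{|U|\lambda(U)},\ \lambda(U)\Big\}\le \mathrm{pen}(U)\le 2\Big(\frac{|U|}{\mu}+\mu\lambda(U)\Big). \tag{4}$$

## 4 The Function Classes

Write $I_{jk}=[2^{-j}k,2^{-j}(k+\nu)]$. The following is the periodic form of the class in [4] and [12].

**Definition 1.** Let $0\le\alpha_1<\alpha\le D$, $0\le\gamma<(1+2\alpha_1)/(1+2\alpha)$ and $M_1,M_2,M_3>0$. A function $f$ of period one belongs to $\mathcal F$ if, for each $j\ge j_0$, there is a set $A_j\subset\{0,\dots,2^j-1\}$ with $|A_j|\le M_32^{j\gamma}$ and the following property. For each $k$, some polynomial $P$ of degree less than $D$ agrees with $f$ at $2^{-j}k$ and satisfies
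$$\sup_{I_{jk}}|f-P|\le\begin{cases}M_12^{-j\alpha_1},&k\in A_j,\\ M_22^{-j\alpha},&k\notin A_j.\end{cases}$$

For $j<j_0$ we let $A_j$ contain every index. Whenever $\mathcal F$ appears, we assume
$$\gamma>0,\qquad\gamma\ne\tfrac12,\qquad\alpha>\tfrac1{16},\qquad\alpha_1\le D-1,\qquad\nu\ge2D-1. \tag{5}$$
We use the abbreviations
$$\alpha'=\alpha_1+\frac{1-\gamma}2,\qquad \rho=\frac{2\alpha'}{1+2\alpha_1},\qquad g=(2\gamma-1)_+,\qquad\kappa=\frac12\Big(1-\frac{\alpha_1}{\alpha}\Big).$$

For $0<\alpha\le D$, the Hölder class $\Lambda^\alpha(M)$ consists of the functions of period one with $|f^{(l)}(x)-f^{(l)}(x')|\le M|x-x'|^{\alpha-l}$, where $l=\lceil\alpha\rceil-1$. By Taylor's theorem they satisfy Definition 1 with $A_j=\emptyset$ for $j\ge j_0$ and $M_2=M\nu^\alpha$.

From now on, $\mathcal C$ denotes a Hölder class or a class $\mathcal F$ satisfying (5). The positive constants $c,C$ may depend on $\mathcal C,\epsilon,D,j_0$, but not on $n,m,\mu$ or $f$. All statements are for $n$ larger than a constant of the same kind. Estimators are assumed to have finite variance.

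**Lemma 1.** *Let $f\in\mathcal F$, $j_0\le j<J$ and $N=2^j$.*

(i) *If the ancestor of $k$ at some level $t\le j$ is not in $A_t$, then $\theta_{jk}^2\le CnN^{-1}2^{-2t\alpha}$.*

(ii) $\sum_k\theta_{jk}^2\le Cn(N^{-2\alpha}+N^{-2\alpha'})$.

(iii) $\|Q(f(x_i))_i-f\|^2\le C(n^{-2\alpha}+n^{-2\alpha'})$.

*For $f\in\Lambda^\alpha(M)$ the terms in $\alpha'$ may be omitted.*

## 5 Optimality Of The UnderShrink Procedure

### 5.1 The Frontier For A Known Class

Let $h_s(m)=(nm)^{-2s/(1+2s)}$ and $m_0=n^{\kappa/(1+2\alpha_1-\kappa g)}$. For a Hölder class put $r_m=h_\alpha(m)+n^{-2\alpha}$. For $\mathcal F$ put
$$r_m=h_\alpha(m)+\min\Big\{\big(n(m\wedge m_0)^g\big)^{-\rho},\ h_{\alpha'}(m)\Big\}+n^{-2\alpha}+n^{-2\alpha'}. \tag{6}$$

Define $\bar r_m$ in the same way, with $\bar m_0=m_0/(\log n)^{1/\gamma}$ in place of $m_0$. Thus $\bar r_m=r_m$ unless $\mathcal C=\mathcal F$, $\gamma>1/2$ and $m>\bar m_0$. In that case $r_m\le\bar r_m\le r_m\log n$.

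**Theorem 1.** *For all $m\ge1$,*
$$c\,r_m\le\inf_{\hat f}\sup_{f\in\mathcal C}\{B(f)+V(f)/m\}\le C\,\bar r_m .$$

The first term of (6) is the minimax rate for one sample of size $nm$. The last two come from the spacing of the design. The second is the cost of the irregularities. It is negligible at $m=1$, so the ordinary risk does not reveal it.

**Remark 1.** The transition at $\gamma=1/2$ has a simple explanation. Irregular intervals cluster, because a large irregularity also spoils the longer intervals that contain it. In the least favorable case an affected block of length $L$ holds about $L^\gamma$ irregular coefficients, while the noise in its energy has order $L^{1/2}$. Longer blocks help to locate weak irregularities only when $\gamma>1/2$.

### 5.2 The Frontier For An Unknown Class

Let $d_s=(\sqrt{\log n}/n)^{4s/(1+4s)}$, and define
$$b_n=d_\alpha+n^{-2\alpha}+\begin{cases}0,&\mathcal C=\Lambda^\alpha(M),\\ n^{-\rho},&\mathcal C=\mathcal F,\ \gamma<1/2,\\ d_{\alpha'}+n^{-2\alpha'},&\mathcal C=\mathcal F,\ \gamma>1/2,\end{cases}\qquad m_*=\frac{nb_n}{\log n}.$$

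**Lemma 2.** $r_{m_*}\asymp\bar r_{m_*}\asymp b_n$.

**Theorem 2.** *Fix $\delta>0$, on which the constants may depend. For every estimator and every $\mu\ge1$,*
$$\sup_{\mathcal C}B+\frac{n^\delta V(0)}{\mu}\ \ge\ c\min\Big\{r_\mu,\ \frac{\mu\log n}{n}\Big\}. \tag{7}$$
*In particular, if $V(0)=O(n^{v-1})$ for some $v<2/(1+4\alpha)$, then $\liminf_n b_n^{-1}\sup_{\mathcal C}B>0$.*

The condition on $V(0)$ is weak. It allows a variance at zero that exceeds the ordinary minimax risk by a power of $n$.

**Theorem 3.** *Let $\hat f$ be UnderShrink with parameter $m\in[1,\infty]$. Then $V(0)\le C(\log n)^3/n$. For every class $\mathcal C$, with $\mu=m\wedge m_*$,*
$$\sup_{\mathcal C}B\le C\,\bar r_\mu,\qquad\sup_{\mathcal C}V\le C\mu\,\bar r_\mu .$$

For $m\le m_*$, UnderShrink therefore attains the upper bound of Theorem 1. For $m\ge m_*$ its maximum squared bias has order $b_n$, which Theorem 2 shows to be the least possible. The single choice $m=\infty$ attains the floor on every class.

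**Corollary 1.** *Let $1/4\le\alpha<\beta\le D$ and*
$$m_\alpha=n^{1/(1+4\alpha)}(\log n)^{-(1+2\alpha)/(1+4\alpha)}.$$

(i) *If $m=O(m_\alpha)$, the average of $m$ copies of UnderShrink with parameter $m$ has maximum risk $O(h_s(m))$ over $\Lambda^s(M)$, for every $s\in[1/4,\alpha]$.*

(ii) *If $m/m_\alpha\to\infty$, there is no estimator whose $m$-fold average has maximum risk $O(h_s(m))$ over $\Lambda^s(M)$ for both $s=\alpha$ and $s=\beta$.*

## 6 An Example

Take $\alpha=1$, $\alpha_1=1/2$, $\gamma=3/5$ and $D\ge2$. Every regime of (6) occurs.

| $\log m/\log n$ | Order of $r_m$ | What limits the risk |
|---|---|---|
| $0$ to $5/79$ | $(nm)^{-2/3}$ | the smooth part |
| $5/79$ to $5/39$ | $(nm^{1/5})^{-7/10}$ | irregularities, located by blocks of length $m^2$ |
| $5/39$ to $3/13$ | $n^{-28/39}$ | the length of the clusters |
| $3/13$ to $7/5$ | $(nm)^{-7/12}$ | irregularities, handled by keeping whole levels |
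| above $7/5$ | $n^{-7/5}$ | the design |

The adaptive frontier ends in the fourth regime, at $b_n\asymp(\sqrt{\log n}/n)^{14/19}$.

We have not determined the power of $\log n$ in and at the edges of the third regime, nor the exact order when $\gamma=1/2$. The constants in (3) were chosen to simplify the proofs, and we make no claim about small samples.

## 7 Proofs

### 7.1 Proof of Theorem 3

For a vector $v$ and an index set $U$, let $v_U$ be the restriction of $v$ to $U$. Put
$$S_j=\min_U\Big\{\sum_{k\notin U}\theta_{jk}^2+\mathrm{pen}(U)\Big\}.$$
We use two lemmas, proved after the theorem.

**Lemma 3.** *Let $f\in\mathcal C$, and let $S$ be the sum of the $S_j$ over a nonempty set of levels. Summing over those levels,*
$$\sum(E\hat\theta_{jk}-\theta_{jk})^2\le CS,\qquad\sum\mathrm{Var}\,\hat\theta_{jk}\le CS\min\{m,\ S/\log n\}.$$

**Lemma 4.** *Let $f\in\mathcal F$, let $\mu\in[1,m]$ be finite, and put $N_0=(n\mu)^{1/(1+2\alpha)}$. Then*
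$$\sum_{2^j>N_0}S_j\le Cn\Big\{h_\alpha(\mu)+\big(n(\mu\wedge\bar m_0)^g\big)^{-\rho}\Big\}.$$

Take $U$ to be the whole level in (4) and optimize. This gives $S_j\le C(2^j/m+\sqrt{2^j\log n}+\log n)$. Hence, for any $N\ge1$ and $\mu=m\wedge m_*$,
$$\sum_{2^j\le N}S_j\le C(N/\mu+\mu\log n+\log^2n). \tag{8}$$
Let $s=\alpha$ for a Hölder class and $s=\alpha\wedge\alpha'$ for $\mathcal F$. Taking $U=\emptyset$ and using Lemma 1(ii),
$$\sum_{2^j>N}S_j\le C(nN^{-2s}+\log^2n). \tag{9}$$

Combine (8) and (9) at $N=(n\mu)^{1/(1+2s)}$. For $\mathcal F$, also combine (8) at $N=N_0$ with Lemma 4, and take the better bound. The sum over all levels then satisfies
$$S\le C(n\bar r_\mu+\mu\log n+\log^2n)\le Cn\bar r_\mu .$$
For the last step, note that $\mu\log n\le nb_n$ and $\log^2n\le nb_n$, while $b_n\le C\bar r_\mu$ by Lemma 2.

If $\mu=m_*$, Lemma 2 also gives $S/\log n\le Cm_*$. So in every case $\min\{m,S/\log n\}\le C\mu$. The coarse coefficients are unbiased and add $2^{j_0}$ to the variance. Lemma 3, the bound on $Q$ and Lemma 1(iii) now give the bounds on $B$ and $V$.

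At $f=0$ we have $S\le C\log^2n$, and Lemma 3 gives the bound on $V(0)$. ∎

**Proof of Lemma 3.** Fix a level and drop $j$ from the notation. At most $4^p$ dyadic partitions have $p$ blocks, so at most $8^p$ sets have $p(U)=p$. Hence $\sum_Ue^{-\lambda(U)}\le n^{-3}$.

By [14, Lemma 1], $P(|\chi^2_d-d|>2\sqrt{d\lambda}+2\lambda)\le2e^{-\lambda}$. Combine this with the normal tail bound and (4). On an event $\Omega$ of probability at least $1-4Jn^{-3}$, at every level and for every $U$,
$$\big||z_U|^2-|U|\big|\le3\,\mathrm{pen}(U),$$
$$2|\langle\theta_{U^c},z_{U^c}\rangle|\le2\sqrt{2\lambda(U)}\,|\theta_{U^c}|\le\tfrac12|\theta_{U^c}|^2+4\,\mathrm{pen}(U).$$

Subtracting (3) from $|\theta|^2+2\langle\theta,z\rangle$, which does not depend on $U$, leaves
$$|\theta_{U^c}|^2+2\langle\theta_{U^c},z_{U^c}\rangle-(|z_U|^2-|U|)+8\,\mathrm{pen}(U).$$
On $\Omega$ this lies between $\frac12|\theta_{U^c}|^2+\mathrm{pen}(U)$ and $\frac32|\theta_{U^c}|^2+15\,\mathrm{pen}(U)$. Since $\hat U$ minimizes it,
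$$|\theta_{\hat U^c}|^2+\mathrm{pen}(\hat U)\le30S_j\quad\text{on }\Omega. \tag{10}$$

*Bias.* The set $\hat U$ depends only on the absolute values of the coefficients. Given these, $\tilde\theta_k$ has mean $|\tilde\theta_k|\tanh(\theta_k|\tilde\theta_k|)$. The bias of $\hat\theta_k$ is $-E\tilde\theta_kI(k\notin\hat U)$, so the Cauchy–Schwarz inequality gives
$$(E\hat\theta_k-\theta_k)^2\le P(k\notin\hat U)\min\{\theta_k^2E\tilde\theta_k^4,\ E\tilde\theta_k^2\}\le10\,\theta_k^2P(k\notin\hat U).$$
Here we used the first entry of the minimum for $|\theta_k|\le1$ and the second otherwise. Sum this and apply (10). The total detail energy is $O(n)$ by Lemma 1(ii), so $\Omega^c$ contributes $O(1)$. This is absorbed because $S\ge3\log n$.

*Variance.* The variance is at most $E\sum(\hat\theta_{jk}-\theta_{jk})^2$. The event $\Omega^c$ again contributes $O(1)$, by the Cauchy–Schwarz inequality. On $\Omega$ the sum is at most $90S+\sum_j|\hat U_j|$. By (4) and (10),
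$$\sum_j|\hat U_j|\le30mS\qquad\text{and}\qquad\sum_j|\hat U_j|\le\Big(\sum_j|\hat U_j|^{1/2}\Big)^2\le CS^2/\log n.\qquad∎$$

**Proof of Lemma 4.** Let $\ell=(\log n)^{1/\gamma}$ and $N=2^j>N_0$. We first show that, for any power of two $L$ with $1\le L\le m^2$ and $L\ell\le N$,
$$S_j\le C\{nN^{-2\alpha}+nN^{\gamma-1}(L\ell/N)^{2\alpha}+N^\gamma L^{1/2-\gamma}\}. \tag{11}$$

Put $t_1=\log_2(N/L)$, $t_0=\lfloor\log_2(N/(L\ell))\rfloor$ and $K=(N/L)^\gamma\ge\log n$. Let $U$ consist of the indices whose ancestor at level $t$ lies in $A_t$ for every $t\in[t_0,t_1]$. It is a union of at most $CK$ blocks of length $L$.

The number of dyadic blocks that meet $U$ without lying in it is $p(U)-1$. There are at most $C2^{t\gamma}$ of them at each level $t\in[t_0,t_1)$, and at most $C2^{t_0\gamma}\le CK/\log n$ at each coarser level. Thus $\lambda(U)\le CK$. Applying (4) with $\sqrt L$ in place of $\mu$ gives $\mathrm{pen}(U)\le CK\sqrt L$, the third term of (11).

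By Lemma 1(i), the indices outside $A_j$ contribute at most the first term. At most $CN^\gamma$ indices lie in $A_j\setminus U$. Each has an ancestor outside $A_t$ for some $t\ge t_0$, so together they contribute at most the second term. This proves (11).

The choice $L=1$ is always allowed, since $N>n^{1/(1+2\alpha)}$. With that choice the second term of (11) is at most the first.

Now let $\mu_1=1$ if $\gamma<1/2$, and $\mu_1=\mu\wedge\bar m_0$ otherwise. Put
$$N_1=(n\mu_1^g)^{1/(1+2\alpha_1)},\qquad T=nN_1^{-2\alpha'}=N_1^\gamma\mu_1^{-g}=n(n\mu_1^g)^{-\rho}.$$
Since $\kappa g\le1/2$,
$$N_1^{2\kappa}/\mu_1^2=(m_0/\mu_1)^{2-2\kappa g/(1+2\alpha_1)}\ge m_0/\mu_1\ge\ell. \tag{12}$$
In particular $\mu_1^2\le N_1$, so $T\ge N_1^{\gamma-g/2}\ge\log^2n$.

At levels with $N\ge N_1$ take $U=\emptyset$. By Lemma 1(ii) these levels contribute at most $C(nh_\alpha(\mu)+T)$. It remains to treat $N_0<N<N_1$. If $\gamma<1/2$, take $L=1$ in (11) and sum the geometric series.

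Suppose $\gamma>1/2$. Because $2\alpha>1/8\ge(1-\gamma)(2\gamma-1)$, we can choose $\eta$ with
$$1+\frac{1-\gamma}{2\alpha}<\eta<\frac{2\gamma}{2\gamma-1}.$$
Let $L^*=\mu_1^2(N/N_1)^\eta$, and let $L$ be the largest power of two not exceeding $1\vee L^*$. By (12), $L^*\ell\le N$, so (11) applies.

Since $L\ge L^*/2$, the third term of (11) is at most $CT(N/N_1)^{\gamma-\eta g/2}$. If $L=1$, the second term is at most the first. Otherwise $L\le L^*$, and by (12) the second term is at most
$$nN_1^{\gamma-1}(\mu_1^2\ell/N_1)^{2\alpha}(N/N_1)^{\gamma-1+2\alpha(\eta-1)}\le T(N/N_1)^{\gamma-1+2\alpha(\eta-1)}.$$
Both exponents of $N/N_1$ are positive. Summation gives $C(nh_\alpha(\mu)+T)$. ∎

### 7.2 Proofs of Theorems 1 and 2

We use two bumps $\varphi$, each supported in $[1/4,3/4]$ with $0\le\varphi\le\varphi(1/2)=1$. One is infinitely differentiable. The other is a multiple of the B-spline of degree $D-1$ with $D+1$ equally spaced knots.

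For a power of two $N$, call the intervals $[i/N,(i+1)/N)$ *cells*, and let $\varphi_i(x)=\varphi(Nx-i)$, extended periodically. If $N\le n/2$, then $\sigma^2=\sum_l\varphi_i(x_l)^2$ does not depend on $i$, and $\sigma^2\asymp n/N$. Put $f_\vartheta=(\epsilon/\sigma)\sum_i\vartheta_i\varphi_i$.

Take $K$ disjoint groups of $d$ cells, and a symmetric, finitely supported law $\pi$ on $\mathbb R^d$. We say that $\mathcal C$ *contains the cube* $(K,\pi)$ if $f_\vartheta\in\mathcal C$ whenever $\vartheta$ vanishes outside the groups and its restriction to each group lies in $\mathrm{supp}\,\pi\cup\{0\}$. For independent $\xi,\xi'\sim\pi$, define
$$\mathcal E=E|\xi|^2,\qquad\omega=E\sinh^2\langle\xi,\xi'\rangle.$$

**Lemma 5.** *If $\mathcal C$ contains the cube $(K,\pi)$, then every estimator satisfies*
$$\sup_{\mathcal C}B+\frac{\omega}{\mathcal E}\sup_{\mathcal C}V\ge\frac{cK\mathcal E}{n}, \tag{13}$$
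$$\sup_{\mathcal C}B+\frac{\omega}{\mathcal E}\,e^{K'\omega/2}\,V(0)\ge\frac{cK'\mathcal E}{n},\qquad K'=1,\dots,K. \tag{14}$$

**Lemma 6.** (i) *Every estimator has $\sup_{\mathcal C}B\ge cn^{-2\alpha}$. For $\mathcal C=\mathcal F$, also $\sup_{\mathcal C}B\ge cn^{-2\alpha'}$.*

(ii) *Let $\mu\ge1$. Let $\tau$ be $h_\alpha(\mu)$ or, for $\mathcal C=\mathcal F$, the second term of (6) at $m=\mu$. Either $\tau$ is at most a constant times a bound in* (i)*, or $\mathcal C$ contains a cube with*
$$K\mathcal E\ge cn\tau,\qquad\omega\le1,\qquad\omega/\mathcal E\le C/\mu. \tag{15}$$

The lower bound of Theorem 1 follows from Lemma 6 and (13), because a sum of two suprema of nonnegative terms is at most twice the supremum of their sum.

To obtain (7), use (14) with $K'=\min\{K,\lfloor2\delta\log n/\omega\rfloor\}$. Then $e^{K'\omega/2}\le n^\delta$, and (15) gives $K'\mathcal E\ge c\min\{n\tau,\mu\log n\}$. Lemma 6(i) accounts for the remaining terms of $r_\mu$.

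For the last assertion of Theorem 2, take $\mu=m_*$. The right side of (7) has order $b_n$ by Lemma 2. Since $b_n\ge n^{-4\alpha/(1+4\alpha)}$,
$$\frac{n^\delta V(0)}{m_*b_n}=O\big(n^{\delta+v-2/(1+4\alpha)}\log n\big),$$
which tends to zero for small $\delta$.

For the upper bound of Theorem 1, let $s$ be as in (9). Keeping exactly the levels with $2^j\le(nm)^{1/(1+2s)}$, together with the coarse coefficients, gives $B+V/m\le C(h_s(m)+n^{-2s})$ by Lemma 1. This settles the Hölder case.

For $\mathcal F$ we may instead keep the levels with $2^j\le(nm)^{1/(1+2\alpha)}$ and apply (3) at the finer ones. Lemmas 1, 3 and 4 then bound $B+V/m$ by a constant times
$$h_\alpha(m)+\big(n(m\wedge\bar m_0)^g\big)^{-\rho}+n^{-2s}.$$
The better of these two estimators attains $C\bar r_m$. ∎

**Proof of Lemma 5.** In the submodel $\{f_\vartheta\}$, the statistics $Y_i=(\epsilon\sigma)^{-1}\sum_l\varphi_i(x_l)y_l$ are sufficient, and $Y\sim N(\vartheta,I)$. Let $\hat\vartheta_i$ be the conditional mean of $(\sigma/\epsilon)\langle\hat f,\varphi_i\rangle/\|\varphi_i\|^2$ given $Y$. By Bessel's inequality, the squared bias and total variance of $\hat\vartheta$ are at most $CnB(f_\vartheta)$ and $CnV(f_\vartheta)$. Let $B'$ and $V'$ be their maxima over the cube, and let $V_0'$ be the total variance at zero.

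For a prior on the cube, put $\Delta=E\langle\hat\vartheta,\vartheta\rangle$. By the Cauchy–Schwarz inequality,
$$\Delta\ge E|\vartheta|^2-(B'E|\vartheta|^2)^{1/2}. \tag{16}$$

For (13), let the groups be independent, each equal to $0$ with probability $1/2$ and drawn from $\pi$ otherwise. Define
$$\Gamma(u)=E_\xi\big[\xi\exp(\langle\xi,u\rangle-|\xi|^2/2)\big],\qquad X=\langle\xi,\xi'\rangle.$$
For a standard normal vector $Z$, symmetry gives
$$E\Gamma(Z)=0,\qquad E|\Gamma(Z)|^2=EXe^X=EX\sinh X\le\omega.$$

Let $v_k$ be the prior mean of the total variance of group $k$ of $\hat\vartheta$, given that group $k$ of $\vartheta$ is zero. Change measure in that group from $\xi$ to $0$, holding the other groups fixed. Its contribution to $\Delta$ becomes half the expected inner product of group $k$ of $\hat\vartheta$ with $\Gamma$. Since $\Gamma$ is centered, this is at most $\frac12\sqrt{\omega v_k}$.

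Also $\frac12\sum v_k\le V'$, so $\Delta\le\sqrt{K\omega V'/2}$. As $E|\vartheta|^2=K\mathcal E/2$, (16) gives
$$\sqrt{K\mathcal E/2}\le\sqrt{B'}+\sqrt{\omega V'/\mathcal E},$$
which proves (13).

For (14), draw $K'$ groups independently from $\pi$ and set the others to zero. Change measure in all groups at once. With independent copies $X_k$ of $X$,
$$\Delta^2\le V_0'\,E\Big[\Big(\sum X_k\Big)e^{\sum X_k}\Big]\le V_0'K'\omega(E\cosh X)^{K'-1}\le V_0'K'\omega e^{K'\omega/2}.$$
The last step uses $\cosh x\le1+\frac12\sinh^2x$. Now apply (16) with $E|\vartheta|^2=K'\mathcal E$. ∎

**Proof of Lemma 6.** Below, $c_0$ is a sufficiently small constant.

*Step 1: smooth bumps.* Every signed sum of the smooth bumps $\varphi_i$ with height $c_0N^{-\alpha}$ lies in a Hölder ball of radius $Cc_0$, and hence in $\mathcal C$.

For $N=n$, the sum $f$ over all cells vanishes at the design points. The data then have the same law under $f$ and $-f$, so $\sup B\ge\|f\|^2\ge cn^{-2\alpha}$.

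For $\tau=h_\alpha(\mu)$, round $(n\mu)^{1/(1+2\alpha)}$ up to a power of two $N$. If $N\ge n$, then $\tau\le Cn^{-2\alpha}$. Otherwise take $K=N$, $d=1$ and $\xi=\pm a$, where $a=c_0N^{-\alpha}\sigma/\epsilon$. Then $\mathcal E=a^2\asymp c_0^2/\mu$ and $\omega\le2a^4$, which gives (15).

*Step 2: irregular members of $\mathcal F$.* From here on, $\varphi$ is the spline bump. For $N=2^j$ and a large fixed integer $q$, put
$$H=c_0N^{-\alpha_1},\qquad t_0=\lfloor j\alpha_1/\alpha\rfloor,\qquad b(t)=(\lfloor\gamma t\rfloor-q)_+ .$$
Every $N$ used below is at least a fixed power of $n$, so we may assume $j>q/\gamma$.

Let $G$ be a set of cells that is covered by $2^{b(t)}$ dyadic intervals of length $2^{-t}$, for each $t\in[t_0,j]$. We claim that $f=H\sum_{i\in G}\pm\varphi_i$ belongs to $\mathcal F$. There are three ranges of levels to check.

* For $t\le t_0\vee(q/\gamma)$, take $A_t=\emptyset$. The constant approximation has error at most $2H\le M_22^{-t\alpha}$.
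* For the other $t\le j$, let $A_t$ index the intervals $I_{tk}$ that meet the support of $f$. There are at most $(\nu+2)2^{b(t)}$ of them, and the error on them is at most $2H\le M_12^{-t\alpha_1}$. On the others $f=0$.
* For $t>j$, let $A_t$ index the intervals that contain a knot. There are at most $(\nu+2)(D+1)2^{b(j)}$ of them. On the others $f$ is a polynomial of degree less than $D$. On those with a knot, use the Taylor polynomial of degree $(D-2)_+$. Its error is at most $CH(N2^{-t})^{D-1}\le Cc_02^{-t\alpha_1}$, since $\alpha_1\le D-1$.

Choose $q$ so that these counts are at most $M_32^{t\gamma}$, and then choose $c_0$. This proves the claim.

Taking $N=n$ and $|G|=2^{b(J)}$ gives $\|f\|^2\asymp n^{-2\alpha'}$. The argument of Step 1 completes part (i).

*Step 3: a random Cantor set.* Let $N\le n/2$. Let $\tilde b$ be a function on $\{0,\dots,j\}$ with $\tilde b(0)=0$ and increments in $\{0,1\}$. Start from $[0,1)$. If $\tilde b$ increases at step $t$, replace every current interval by both of its halves; we call this a *split*. Otherwise replace every interval by one half, chosen uniformly and independently.

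Fix the outcome of the first $t_1$ steps. This gives $K=2^{\tilde b(t_1)}$ groups of $d=2^{j-t_1}$ cells. Within a group, let $\xi$ equal $\pm a$ on the cells that survive to step $j$, and $0$ elsewhere. The signs are independent and uniform, and
$$a=H\sigma/\epsilon,\qquad a^2\asymp c_0^2nN^{-1-2\alpha_1}.$$
We use two designs.

* **Design I.** Here $\tilde b=b$ and $t_1$ is arbitrary. Put $t_*=t_1$.
* **Design II.** Here $\tilde b(t)=t\wedge b(t_0)$ for $t\le t_0$, and $\tilde b(t)=b(t)$ for $t\ge t_0$. Put $t_1=b(t_0)$ and $t_*=t_0$. The groups tile $[0,1)$.

By Step 2, $\mathcal F$ contains both cubes, and $K\mathcal E=a^22^{b(j)}\asymp c_0^2nN^{-2\alpha'}$. We claim that, for a small constant $c_1$,
$$a^42^{g(j-t_*)}\le c_1\quad\Longrightarrow\quad\omega\le1\ \text{ and }\ \omega/\mathcal E\le3\mathcal E/d. \tag{17}$$

Run two independent constructions from the same interval of level $t$, and let $Z_t$ count their common cells. Put $u_t=E\cosh(2a^2)^{Z_t}-1$. Averaging over the signs gives $\omega=u_{t_1}/2$. Also $u_j=\cosh(2a^2)-1\le3a^4$, and
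$$u_{t-1}=\begin{cases}2u_t(1+u_t/2)&\text{if step }t\text{ is a split},\\ u_t/2&\text{otherwise.}\end{cases}$$
Writing $w_t=4^{\tilde b(j)-\tilde b(t)}2^{t-j}$, we obtain
$$u_t=u_jw_t\prod_{\text{splits }t'>t}(1+u_{t'}/2).$$

In both designs every split after $t_1$ comes after $t_*$, and $w_t\asymp2^{(2\gamma-1)(j-t)}$ for $t\ge t_*$. Since $\gamma\ne1/2$, the sum of $w_{t'}$ over these splits is at most $C2^{g(j-t_*)}$. The same bound holds for $w_{t_1}\le w_{t_*}$.

For small $c_1$ we thus have $u_j\sum w_{t'}\le1/2$ and $u_jw_{t_1}\le1$. Downward induction, using $e^{1/2}<2$, gives $u_t\le2u_jw_t$ for $t\ge t_1$. Therefore $\omega\le u_jw_{t_1}\le1$, and $\omega\le3a^4w_{t_1}=3\mathcal E^2/d$. This proves (17).

*Step 4: choice of scale.* Let $\tau$ be the second term of (6) at $m=\mu$. In each case below, $N$ is rounded up to a power of two and satisfies $N^{-2\alpha'}\ge c\tau$. If $N\ge n$, part (i) applies. Otherwise $K\mathcal E\ge cn\tau$, and it remains to check the hypothesis of (17) and the bound $\mathcal E/d\le C/\mu$.

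Suppose first that $\gamma>1/2$ and $\mu\le m_0$. Use Design I with $N=(n\mu^g)^{1/(1+2\alpha_1)}$, and with $d$ equal to $\mu^2$ rounded down to a power of two. The identity in (12), with $\mu$ for $\mu_1$, shows that $d\le N$. Then $a^2\asymp c_0^2\mu^{-g}$, so
$$a^42^{g(j-t_*)}=a^4d^g\le Cc_0^4,\qquad\mathcal E/d\le Ca^2d^{\gamma-1}\le C/\mu.$$

Suppose next that $\gamma<1/2$ or $\mu>m_0$. Use Design II with
$$N=\max\big\{n^{1/(1+2\alpha_1-\kappa g)},\ (n\mu)^{1/(1+2\alpha')}\big\}.$$
The first entry equals $(nm_0^g)^{1/(1+2\alpha_1)}$, so $N^{-2\alpha'}\asymp\tau$. Since $2^{j-t_0}\asymp N^{2\kappa}$,
$$a^42^{g(j-t_*)}\le Cc_0^4\big(nN^{-1-2\alpha_1+\kappa g}\big)^2\le Cc_0^4,$$
$$\mathcal E/d=K\mathcal E/N\le CnN^{-1-2\alpha'}\le C/\mu.$$
In both cases (17) gives (15) once $c_0$ is small. ∎

### 7.3 Remaining Proofs

**Proof of Lemma 1.** If $k'$ is the ancestor of $k$ at level $t$, then $I_{jk}\subset I_{tk'}$. Subtract from $f$ the polynomial attached to $I_{tk'}$. At most $Cn/N$ weights $w_i$ are involved, so the Cauchy–Schwarz inequality gives (i).

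The same argument gives $\theta_{jk}^2\le CnN^{-1-2\alpha_1}$ for $k\in A_j$. Counting these indices, and using (i) with $t=j$ for the others, proves (ii).

On $[i/n,(i+1)/n)$, the interpolation error is at most a constant times the approximation error on $I_{Ji}$. This proves (iii). ∎

**Proof of Lemma 2.** For a positive, continuous, nonincreasing function $F$ of $\mu>0$, let $[F]$ be its value at the point where $F(\mu)=\mu\log n/n$. The map $F\mapsto[F]$ commutes with maxima and minima. It fixes constants, and $[h_s]=d_s$.

Let $F_1(\mu)=(n(\mu\wedge m_0)^g)^{-\rho}$, and note that
$$\frac{4\alpha'}{1+4\alpha'}=\frac{2\alpha'}{1+2\alpha_1-(\gamma-1/2)}.$$

* If $\gamma<1/2$, then $F_1=n^{-\rho}\le d_{\alpha'}$, so $[F_1\wedge h_{\alpha'}]=n^{-\rho}\ge n^{-2\alpha'}$.
* If $\gamma>1/2$ and $\alpha_1>0$, then $\kappa<1/2$ and $F_1\ge n^{-2\alpha'/(1+2\alpha_1-\kappa g)}\ge d_{\alpha'}$. So $[F_1\wedge h_{\alpha'}]=d_{\alpha'}$.
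* If $\gamma>1/2$ and $\alpha_1=0$, then $\alpha'<1/4$ and $[F_1\wedge h_{\alpha'}]\le d_{\alpha'}\le n^{-2\alpha'}$.

Thus the largest term of $r_\mu$ meets the line $\mu\log n/n$ at a height of order $b_n$, and hence at some $\mu\asymp m_*$. Each term changes by a bounded factor when $\mu$ does, so $r_{m_*}\asymp b_n$. The argument is unchanged with $\bar m_0$ in place of $m_0$. ∎

**Proof of Corollary 1.** For $s\ge1/4$ we have $n^{-2s}\le d_s=h_s(m_s)$, and the value of $m_*$ for $\Lambda^s(M)$ has order $m_s$. Also $m_\alpha=O(m_s)$ for $s\le\alpha$. Part (i) now follows from Theorem 3.

For (ii), the bound over $\Lambda^\beta(M)$ forces $V(0)=O((nm)^{1/(1+2\beta)}/n)$. Apply (7) to $\Lambda^\alpha(M)$ with $\mu=m_\alpha\vee mn^{-\delta}$. Its right side is at least $ch_\alpha(\mu)$. For small $\delta$,
$$\frac{n^\delta V(0)}{\mu h_\alpha(\mu)}=O\Big(n^{2\delta}(nm)^{\frac1{1+2\beta}-\frac1{1+2\alpha}}\Big)\to0 .$$
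Hence $\sup B\ge ch_\alpha(\mu)$. Since $m/\mu\to\infty$, this is not $O(h_\alpha(m))$. ∎
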